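# On Non-Discrete Capacity-Achieving Inputs for MIMO Gaussian Channels with a General Peak Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract**—A real Gaussian channel with $n\ge2$ inputs and outputs is considered whose noiseless output is confined to a compact set $K$. It is shown that the capacity-achieving input can fail to be discrete without any rotational symmetry. Fix $0\le s<2$. For a Baire-typical star-shaped $K$ with $C^s$ boundary, of any size, the optimal input is not discrete. For a typical convex $K$ with $C^s$ boundary, the same holds if $K$ fits in a ball of radius $\sqrt{n(n-1)}$, and it holds for a sequence of arbitrarily large dilates of $K$. If the radius is at most $\sqrt{n-1}$, then the input has no mass points and its support is a Cantor set. The threshold $s=2$ is sharp: for $s\ge2$, a typical convex $K$ of radius at most $\sqrt n$ has a finite optimal input. Even so, near every ball there are real-analytic strictly convex sets whose optimal support meets the boundary in a set of any prescribed Hausdorff dimension in $[0,n-1]$. Finally, all capacity-achieving distributions with a given positive capacity below $0.29$ bit are classified. Up to translation, they correspond one-to-one to the zero-mean probability measures on the unit sphere.

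## I. Introduction

An amplitude constraint forces the optimal input of a scalar Gaussian channel to be a finite constellation [1]. How much of this survives for multi-input multi-output (MIMO) channels is a long-standing question. This paper studies the maximizer of

$$\max_{X:\ p_0(X)\le1} I(X;\mathsf HX+Z), \tag{1}$$

where $n\ge 2$, the matrix $\mathsf H\in\mathbb R^{n\times n}$ is invertible, and the noise $Z$ is standard normal. The function $p_0$ is a *gauge*: it is continuous, positive away from the origin, and $p_0(tx)=tp_0(x)$ for $t\ge0$. The Euclidean norm gives a peak-power constraint, and the maximum norm gives per-antenna amplitude constraints.

### A. Problem Reformulation

The vector $\mathsf HX$ ranges over the star-shaped set $K=\{p\le1\}$, where $p=p_0\circ\mathsf H^{-1}$. Thus (1) is an instance of

$$\mathsf C(K)=\max_{\mu:\ \mu(K)=1}I(\mu),\qquad I(\mu)=I(X;X+Z),\quad X\sim\mu, \tag{2}$$

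which makes sense for every nonempty compact $K\subset\mathbb R^n$. We denote the maximizer by $\mu_K$. Let $R(K)$ be the radius of the smallest ball containing $K$, so that $R(K)^2/n$ is a peak signal-to-noise ratio (SNR) per antenna.

If $K$ is a disc, then $\mu_K$ is spread uniformly over finitely many circles [2]. Dytso, Barletta, and Kramer [3] asked what happens when the disc is deformed, and found that a small non-circular ellipse has a finite optimal input. This suggests a general principle: a peak constraint makes the optimal input discrete unless a continuous symmetry prevents it. We show that this principle is false. At small capacities we also determine exactly which optimal inputs occur.

### B. Literature Review

For a ball, the support consists of finitely many concentric spheres [1], [2], [4], [5]. For an interval, every nonzero mass point persists as a single mass point when the constraint is perturbed [6].

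The problem with an arbitrary compact convex constraint is posed in [7], where it is observed that the solved cases point toward discreteness. The general results are upper bounds on the size of the support. It lies in the zero set of a nonzero analytic function, has Lebesgue measure zero, and is contained in finitely many lower-dimensional submanifolds [8]–[10]. For Gaussian noise and a convex peak constraint alone, we know of no earlier non-discrete optimal input that is not explained by a rotational symmetry.

Several of our tools have antecedents. The bound on the Laplacian in Lemma 2 is from [3]. The category argument follows the pattern used by Simon [11] for singular continuous spectra; see [12] for typical convex bodies. The classification is modeled on Minkowski's existence and uniqueness theorem [13, Ch. 8] and on Jerison's version of it for electrostatic capacity [14]. It uses the Hessian of mutual information computed by Payaró and Palomar [15].

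### C. Outline and Contributions

Sec. II states the results, for every $n\ge2$.

- Sec. II-B shows that a typical $C^2$ convex constraint with $R(K)\le\sqrt n$ has a finite optimal input.
- Sec. II-C shows that the conclusion is reversed at every smoothness below $C^2$. This is proved at every SNR for star-shaped constraints. For convex constraints it is proved up to per-antenna SNR $n-1$, near all balls, and along a sequence of SNRs tending to infinity.
- Sec. II-D constructs analytic strictly convex constraints near any ball whose optimal inputs have a prescribed, sufficiently dense support on the boundary.
- Sec. II-E classifies the optimal inputs of all compact constraints with capacity below $0.29$ bit.

Sec. III and the Appendix contain the longer proofs. Sec. IV discusses what remains open. In particular, we do not decide whether the optimal input is finite for exact ellipsoids.

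### D. Notation

The unit sphere is $\mathbb S$ and the standard Gaussian density is $\phi$. The Hessian is $\nabla^2$, its trace is $\Delta$, and $\partial_r$ is the radial derivative. Differential entropy is $\mathsf h$. A distribution is *discrete* if it is a countable mixture of point masses. Distributions that are compared are supported in a common ball, and they converge weakly. Compact sets converge in the Hausdorff metric.

For $X\sim\mu$ and $Y=X+Z$, let $f_\mu$ be the density of $Y$ and put

$$i_\mu(x)=\mathsf D\big(\phi(\cdot-x)\,\|\,f_\mu\big),\qquad m(y)=\mathbb E[X|Y=y],\qquad \Phi(y)=\mathrm{Cov}(X|Y=y).$$

For a positive function $r$ on a set $E\subseteq\mathbb S$, its radial graph is $G(r)=\{r(\omega)\omega:\omega\in E\}$.

## II. Main Results

### A. Karush-Kuhn-Tucker (KKT) Conditions

Define the compact set $\hat K_\mu=\{x: i_\mu(x)\le I(\mu)\}$.

**Lemma 1.** *The maximizer in (2) exists and is unique. We have $\mu=\mu_K$ if and only if*

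$$\operatorname{supp}\mu\subseteq K\subseteq\hat K_\mu, \tag{3}$$

*and then $i_\mu=I(\mu)$ on $\operatorname{supp}\mu$. The function $i_\mu$ is real-analytic. If $\mu_j\to\mu$, then $I(\mu_j)\to I(\mu)$, and $i_{\mu_j}\to i_\mu$ locally uniformly with all derivatives. If $K_j\to K$, then $\mu_{K_j}\to\mu_K$.*

*Proof.* Existence, uniqueness, and the KKT conditions (3) are standard [1], [8], [9]. We will also use the identity behind them,

$$\int i_\pi\,d\mu=I(\mu)+\mathsf D(f_\mu\|f_\pi), \tag{4}$$

and the fact that $f_\mu$ determines $\mu$.

We have $i_\mu(x)=-\mathsf h(Z)-\int\phi(y-x)\log f_\mu(y)\,dy$, and $|\log f_\mu(y)|\le c(1+\|y\|^2)$ uniformly over inputs in a ball. Hence $i_\mu$ extends to an entire function, and dominated convergence gives the statements about $\mu_j$. If $K_j\to K$, then every distribution on $K$ is a limit of distributions on $K_j$. So every limit point of $\mu_{K_j}$ is optimal for $K$. ∎

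A point $x\in K$ with $i_{\mu_K}(x)=\mathsf C(K)$ is called a *contact point*. The identities $\nabla\log f_\mu(y)=m(y)-y$ and $\nabla m=\Phi$ (see [16]) give

$$\nabla i_\mu(x)=x-\mathbb E[m(x+Z)],\qquad \nabla^2i_\mu(x)=\mathsf I-\mathbb E[\Phi(x+Z)]. \tag{5}$$

It follows that

$$\int\nabla i_\mu\,d\mu=0,\qquad \int x\cdot\nabla i_\mu\,d\mu=\mathbb E\operatorname{tr}\Phi(Y)=:\operatorname{mmse}(\mu). \tag{6}$$

Every posterior has the same null sets as $\mu$. Thus $\operatorname{mmse}(\mu)>0$ unless $\mu$ is a point mass.

**Lemma 2.** *Let $K$ be compact and convex with $0$ in its interior, and let $i=i_{\mu_K}$.*

1. *At interior contact points, $\nabla i=0$ and $\nabla^2i\preceq0$.*
2. *We have $\mu_K(\partial K)>0$, and $x\cdot\nabla i(x)>0$ at every boundary contact point.*
3. *We have $\Delta i>n-R(K)^2$ everywhere. In particular, if $R(K)\le\sqrt n$, then all contact points are on $\partial K$.*

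*Proof.* Contact points maximize $i$ over $K$. This gives part 1, and then (6) gives $\mu_K(\partial K)>0$.

At a boundary contact point $x$, the vector $\nabla i(x)$ is in the outer normal cone of $K$, so it suffices to show that it is nonzero. Suppose that it vanishes. By (5), $x$ is then the mean of a measure with the same null sets as $\mu_K$. It therefore lies in the relative interior of the convex hull $D$ of the support. Since $x\in\partial K$, the affine hull $L$ of $D$ is not $\mathbb R^n$.

Take $y\in K\setminus L$, and let $v$ be $y$ minus its projection onto $L$. For small $\varepsilon>0$, the point $x+\varepsilon v$ is a convex combination of $y$ and a point of $D$, so it is in $K$. But $i(x+\varepsilon v)=i(x)+\varepsilon^2\|v\|^2/2$, which contradicts (3).

Finally, let $x_0$ be the center of the smallest enclosing ball. Then $\operatorname{tr}\Phi\le R(K)^2-\|m-x_0\|^2$, and $m$ is not constant. Part 3 follows from (5). ∎

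### B. When is the Support Typically Finite?

**Definition 1.** For $0\le s<\infty$, let $C^s$ be the closure of $C^\infty(\mathbb S)$ in the Hölder norm of order $s$, which is the usual $C^s$ norm if $s$ is an integer. Let $\mathcal P^s$ be the set of gauges whose restriction to $\mathbb S$ is in $C^s$, and let $\mathcal P^s_{\rm c}$ be the subset of convex gauges. A property holds for a *typical* element of one of these spaces if it holds on a countable intersection of open dense sets.

Both spaces are Baire spaces, so typical gauges are dense. The map $p_0\mapsto p_0\circ\mathsf H^{-1}$ is a homeomorphism of each space. Statements about typical $p$ therefore apply to typical $p_0$ in (1), for every fixed $\mathsf H$.

For a gauge $p$ we always write $K=\{p\le1\}$. We call $p$ and $K$ *regular* if $K$ is convex and $\partial K$ is $C^\infty$ with positive curvature. Regular gauges are dense in $\mathcal P^s_{\rm c}$: average $p$ over rotations near the identity with a smooth weight, and add $\varepsilon\|x\|$.

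Call a $C^2$ convex gauge *nondegenerate* if $\omega\mapsto i_{\mu_K}(\omega/p(\omega))$ has finitely many maximizers on $\mathbb S$, each with negative definite Hessian. By Lemma 2, these maximizers are the directions of the boundary contact points.

**Proposition 1.** *Every regular gauge is a $C^\infty$ limit of regular nondegenerate gauges. For $s\ge2$, the nondegenerate gauges are open and dense in $\mathcal P^s_{\rm c}$. For each of them, $\mu_K$ has finitely many support points on $\partial K$, and it has finite support if $R(K)\le\sqrt n$.*

*Proof.* See Section III-B. ∎

### C. When is the Optimal Input Typically Not Discrete?

Any loss of smoothness below $C^2$ reverses the conclusion of Proposition 1.

**Theorem 1.** *Let $n\ge2$ and $0\le s<2$. For a typical $p\in\mathcal P^s$, the distribution $\mu_K$ is not discrete.*

Theorem 1 places no restriction on the SNR. The next theorem shows that convexity does not restore discreteness.

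**Theorem 2.** *Let $n\ge2$ and $0\le s<2$. There is an open set $\mathcal U\subseteq\mathcal P^s_{\rm c}$ that contains*

- *every $p$ with $R(K)\le\sqrt{n(n-1)}$;*
- *the gauge of every ball centered at the origin;*
- *the gauge of $tK$, for every regular $K$ and all $t\ge t_0(K)$;*

*such that a typical $p\in\mathcal P^s_{\rm c}$ has the following properties.*

1. *If $p\in\mathcal U$, then $\mu_K$ is not discrete.*
2. *If $R(K)\le\sqrt{n-1}$, then $\mu_K$ has no mass points, and its support is a Cantor set of Hausdorff dimension zero.*
3. *There are arbitrarily large $t$ for which $\mu_{tK}$ is not discrete.*

*Proof of Theorems 1 and 2.* See Section III-C. ∎

*Remark 1.* For $n=2$, the condition $R(K)\le\sqrt{n(n-1)}$ is exactly the small peak-power regime of [3]. Every ellipse in that regime with a positive minor axis is therefore a $C^s$ limit of convex constraints for which no finite or countable constellation achieves capacity. For large $n$, the condition allows a per-antenna SNR of $n-1$.

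### D. Which Supports Occur for Analytic Constraints?

Proposition 1 allows exceptions among smooth constraints. They exist at every SNR, and there is almost no restriction on the boundary part of their optimal inputs.

**Theorem 3.** *Let $n\ge2$, $R>0$, $k\ge2$, and $\varepsilon>0$. There is a $\delta>0$ with the following property. Let $\nu$ be any probability measure on $\mathbb S$ whose support is within distance $\delta$ of every point of $\mathbb S$. Then there is a convex body $K$ such that*

1. *$\partial K=G(r)$, where $r$ is real-analytic and $\|r-R\|_{C^k}<\varepsilon$, and $\partial K$ has positive curvature;*
2. *the map $x\mapsto x/\|x\|$ carries the restriction of $\mu_K$ to $\partial K$ onto $\xi\,\nu$, where $\xi$ is a positive real-analytic function on $\mathbb S$.*

*If $R+\varepsilon\le\sqrt n$, then $\mu_K$ has no mass in the interior of $K$.*

*Proof.* See Section III-D. ∎

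*Remark 2.* Take $\nu$ without mass points and supported on a Cantor set of any Hausdorff dimension $d\in[0,n-1]$. The boundary support is a bi-Lipschitz copy of this set. If $d$ is not an integer, then the support is not a countable union of submanifolds, so the containment in [10] cannot be improved to an equality. Moreover, $K$ has only finitely many symmetries. Indeed, isometries of $K$ preserve $\mu_K$, so a connected group of them fixes the Cantor set pointwise and is trivial.

### E. On the Structure of All Optimal Inputs at Small Capacity

Call $\mu$ *capacity-achieving* if $\mu=\mu_K$ for some compact $K$. By (3), the constraints for which it is optimal are the compact sets between $\operatorname{supp}\mu$ and $\hat K_\mu$. If $\mu$ is not a point mass, put $N_\mu=\nabla i_\mu/\|\nabla i_\mu\|$ and define a probability measure on $\mathbb S$ by

$$\sigma_\mu(A)=\frac{\int \mathbf 1\{N_\mu\in A\}\,\|\nabla i_\mu\|\,d\mu}{\int\|\nabla i_\mu\|\,d\mu}.$$

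By (6), $\sigma_\mu$ is well defined and has mean zero. Let $\beta(a)$ be the mutual information of the equiprobable scalar input $\pm a$. Numerically, $\beta(1)\approx0.4859$ bit and $\beta(1/\sqrt2)\approx0.2905$ bit.

**Theorem 4.** *Let $n\ge2$ and $0<C<\beta(1)$. Let $\mathcal M_C$ be the set of capacity-achieving distributions on $\mathbb R^n$ with $I(\mu)=C$.*

1. *For $\mu\in\mathcal M_C$, the set $\hat K_\mu$ is a convex body with real-analytic boundary of positive curvature. The Gauss map $N_\mu:\partial\hat K_\mu\to\mathbb S$ is an analytic diffeomorphism. It carries $\mu$ to $\xi\,\sigma_\mu$ for a positive real-analytic function $\xi$.*
2. *Every zero-mean probability measure on $\mathbb S$ equals $\sigma_\mu$ for some $\mu\in\mathcal M_C$.*
3. *If $C<\beta(1/\sqrt2)$, then this $\mu$ is unique up to translation.*

*Proof.* See Section III-E. ∎

*Remark 3.* The two-point input of [3] corresponds to two antipodal point masses, and the uniform input on a sphere corresponds to the uniform measure. By Theorem 4, every other zero-mean measure occurs as well, and both thresholds are independent of the number of antennas.

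*Remark 4.* Let $n=2$, and let $K$ be a convex body with analytic boundary and capacity below $\beta(1)$. If $\mu=\mu_K$ has infinite support, then $i_\mu$ is constant on $\partial K$ by the identity theorem, so $K=\hat K_\mu$. In this range, the analytic convex planar constraints without a finite optimal input are thus exactly the bodies $\hat K_\mu$ for which $\sigma_\mu$ has infinite support.

## III. Proofs

### A. Ancillary Results

We first record how mutual information changes when the input is moved.

**Lemma 3.** *Let $(X,V)$ be a bounded pair of random vectors in $\mathbb R^n$, independent of $Z$. Let $\mu_t$ be the law of $X_t=X+tV$, and let $J(t)=I(\mu_t)$. Let $\Sigma_{VV},\Sigma_{VX},\Sigma_{XX}$ be the blocks of the conditional covariance matrix of $(V,X_t)$ given $X_t+Z$. Then*

$$J'(t)=\mathbb E[V\cdot\nabla i_{\mu_t}(X_t)], \tag{7}$$

$$J''(t)\le\mathbb E[V^{\mathsf T}\nabla^2i_{\mu_t}(X_t)V], \tag{8}$$

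$$J''(t)=\mathbb E\operatorname{tr}\big[\Sigma_{VV}-\Sigma_{VV}\Sigma_{XX}-\Sigma_{VX}^2\big]. \tag{9}$$

*Proof.* Let $f(y)=\mathbb E[\phi(y-X_t)]$, and let dots denote derivatives in $t$. Then $J'=-\int\dot f\log f$ and $J''=-\int\ddot f\log f-\int\dot f^2/f$. These give (7) and (8).

By [15, Thm. 4], the second derivative of $\mathsf h(\mathsf PS+Z)$ with respect to the matrix $\mathsf P$, in the direction $\mathsf B$, is

$$\mathbb E\operatorname{tr}\big[\mathsf B\Sigma\mathsf B^{\mathsf T}-\mathsf B\Sigma\mathsf B^{\mathsf T}\mathsf P\Sigma\mathsf P^{\mathsf T}-(\mathsf B\Sigma\mathsf P^{\mathsf T})^2\big],$$

where $\Sigma=\mathrm{Cov}(S|\mathsf PS+Z)$. Taking $S=(X,V)$, $\mathsf P=[\mathsf I\ \ t\mathsf I]$, and $\mathsf B=[0\ \ \mathsf I]$ gives (9). ∎

**Lemma 4.** *Let $K$ be compact, let $v:K\to\mathbb R^n$ be continuous, and let $K_\varepsilon=\{x+\varepsilon v(x):x\in K\}$. Then*

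$$\frac{d}{d\varepsilon}\mathsf C(K_\varepsilon)\Big|_{\varepsilon=0}=\int v\cdot\nabla i_{\mu_K}\,d\mu_K .$$

*Proof.* We use Danskin's argument [17]. For $X\sim\pi$ on $K$, let $F(\pi,\varepsilon)$ be the mutual information of the input $X+\varepsilon v(X)$. Then $\mathsf C(K_\varepsilon)=\max_\pi F(\pi,\varepsilon)$. Let $\pi_\varepsilon$ be a maximizer. By Lemma 1 and (7), both $F$ and $\partial_\varepsilon F$ are jointly continuous, and $\pi_\varepsilon\to\mu_K$ as $\varepsilon\to0$.

The difference $\mathsf C(K_\varepsilon)-\mathsf C(K)$ lies between $F(\mu_K,\varepsilon)-F(\mu_K,0)$ and $F(\pi_\varepsilon,\varepsilon)-F(\pi_\varepsilon,0)$. Both equal $\varepsilon\,\partial_\varepsilon F(\mu_K,0)+o(\varepsilon)$. ∎

**Definition 2.** Let $E\subseteq\mathbb S$ be compact, and let $0<a<b$ be continuous functions on $E$. The set $Q=\{r\omega:\omega\in E,\ a(\omega)\le r\le b(\omega)\}$ is a *window* for $\mu$ if $\partial_ri_\mu>0$ on $Q$, $i_\mu<I(\mu)$ on $G(a)$, and $i_\mu>I(\mu)$ on $G(b)$.

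In a window there is a unique function $\hat r_\mu$ on $E$ such that

$$i_\mu(r\omega)-I(\mu)\ \text{ has the sign of }\ r-\hat r_\mu(\omega),\qquad r\omega\in Q. \tag{10}$$

By Lemma 1 and the implicit function theorem, $\hat r_\mu$ is real-analytic near $E$. Also, $Q$ is a window for all $\pi$ close to $\mu$, and $\hat r_\pi$ depends continuously on $\pi$ with all derivatives.

The next lemma is the main tool. It moves a piece of the constraint onto a level set of the KKT function, in such a way that the optimal input spreads over that piece according to a prescribed measure. The piece is found by *minimizing* capacity, with a penalty for moving inward.

**Lemma 5.** *Let $K=K_0\cup G(\rho)$, where $K_0$ is compact and $\rho$ is continuous on $E$. Let $Q$ be a window for $\mu_K$ over $E$ with $a<\rho<b$. Let $\nu$ be a probability measure with support $E$. Then for all large integers $j$ there are continuous functions $r_j$ on $E$ such that the optimal inputs $\mu_j$ of $K_0\cup G(r_j)$ satisfy:*

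1. *$\mu_j\to\mu_K$, and $r_j=\hat r_{\mu_j}$ on $E$;*
2. *the restriction of $\mu_j$ to $G(r_j)\setminus K_0$ is, in the coordinate $\omega$,*

$$\frac{e^{j(\rho(\omega)-r_j(\omega))}}{\partial_ri_{\mu_j}(r_j(\omega)\omega)}\ \nu(d\omega). \tag{11}$$

*Proof.* Write $\mu=\mu_K$, $K[r]=K_0\cup G(r)$, and $\mu[r]=\mu_{K[r]}$. By (3) and (10), we have $\rho\le\hat r_\mu$, with equality wherever $\rho(\omega)\omega\in\operatorname{supp}\mu$. For small $\eta>0$, put

$$\mathcal R=\{r\in C(E):\ \rho-\eta\le r\le\hat r_\mu+\eta\}.$$

*Step 1: choice of $\eta$.* Let $\eta\to0$, with an arbitrary choice of $r\in\mathcal R$ for each $\eta$. Every limit point of the sets $K[r]$ lies between $\operatorname{supp}\mu$ and $\hat K_\mu$, so its optimal input is $\mu$. By Lemma 1, $\mu[r]\to\mu$ uniformly over $r\in\mathcal R$.

We can thus fix $\eta$ so that $a<r<b$ for all $r\in\mathcal R$, and so that all $\mu[r]$ lie in a closed neighborhood of $\mu$ on which $Q$ is a window. This neighborhood is compact. Hence the functions $\hat r_{\mu[r]}$ lie in a compact subset of $C(E)$.

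*Step 2: minimization.* Consider the continuous functional

$$F_j(r)=\mathsf C(K[r])+\frac1j\int e^{j(\rho-r)}d\nu,\qquad r\in\mathcal R.$$

Put $r^+=\min(\hat r_{\mu[r]},\,\hat r_\mu+\eta)$. By (3) and (10), we have $r^+\ge r$, with equality wherever $r(\omega)\omega\in\operatorname{supp}\mu[r]$. Thus $r^+\in\mathcal R$, and $K[r^+]$ lies between $\operatorname{supp}\mu[r]$ and $\hat K_{\mu[r]}$. Consequently,

$$\mu[r^+]=\mu[r],\qquad (r^+)^+=r^+,\qquad F_j(r^+)\le F_j(r).$$

The functions $r^+$ form a relatively compact set. So $F_j$ has a minimizer $r_j$ with $r_j=r_j^+$. Put $\mu_j=\mu[r_j]$.

*Step 3: convergence.* We have $F_j(r_j)\le F_j(\rho)=\mathsf C(K)+1/j$. Let $r_\infty$ be a uniform limit point of $(r_j)$. If $r_\infty<\rho$ somewhere, then the penalty tends to infinity along the subsequence, because $\nu$ has support $E$. Hence $r_\infty\ge\rho$. Also, $\mathsf C(K[r_\infty])\le\mathsf C(K)$.

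By (3) and (10), it follows that $i_{\mu[r_\infty]}\le\mathsf C(K)$ on $K$. Integrating against $\mu$ and using (4) gives $\mu[r_\infty]=\mu$. Thus $\mu_j\to\mu$ and $\hat r_{\mu_j}\to\hat r_\mu$. For large $j$, we conclude that $r_j=\hat r_{\mu_j}$ and that $r_j$ is an interior point of $\mathcal R$.

*Step 4: first variation.* Let $\psi$ be continuous on $E$, with compact support in $\{\omega:r_j(\omega)\omega\notin K_0\}$. Apply Lemma 4 with $v=\psi(\omega)\omega$ on $G(r_j)$ and $v=0$ on $K_0$. The derivative of $F_j(r_j+\varepsilon\psi)$ vanishes at $\varepsilon=0$, so

$$\int_{G(r_j)}\psi\ \partial_ri_{\mu_j}\,d\mu_j=\int\psi\, e^{j(\rho-r_j)}\,d\nu .$$

This is (11). ∎

### B. Proof of Proposition 1

Let $p$ be regular, let $\rho=1/p$ on $\mathbb S$, and let $\mu=\mu_K$. Let $\Gamma\subseteq\mathbb S$ be the set of directions of the boundary contact points. By Lemma 2, there are $\eta>0$ and a compact neighborhood $E$ of $\Gamma$ such that $\{r\omega:\omega\in E,\ |r/\rho(\omega)-1|\le\eta\}$ is a window for $\mu$.

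Let $\chi$ be a smooth function that is supported in the interior of $E$ and equals $1$ on an open set $E'\supseteq\Gamma$. Choose $0<\eta'\le\eta$ so that $i_\mu<I(\mu)$ on the compact set

$$L=\{r\omega:\ \omega\notin E',\ |r/\rho(\omega)-1|\le\eta'\}.$$

Put $K_0=(1-\eta')K$. By (10), the support of $\mu$ is contained in $K_0\cup G(\rho|_\Gamma)$, so $\mu$ is optimal for this set.

Choose finite sets $\Gamma_j\subseteq\Gamma$ with $\Gamma_j\to\Gamma$, and let $\mu_j$ be optimal for $K_0\cup G(\rho|_{\Gamma_j})$. Then $\mu_j\to\mu$. Let $\Gamma_j'$ consist of those $\omega\in\Gamma_j$ for which $\rho(\omega)\omega$ carries mass under $\mu_j$. This set is nonempty for large $j$. Define

$$\rho_j(\omega)=\rho(\omega)+\chi(\omega)\big(\hat r_{\mu_j}(\omega)-\hat r_\mu(\omega)\big)-\varepsilon_j\prod_{\omega'\in\Gamma_j'}\|\omega-\omega'\|^2,$$

where $\varepsilon_j>0$ is so small that $\rho_j\to\rho$ in $C^\infty$. For large $j$, the body $K_j$ bounded by $G(\rho_j)$ is regular and contains $K_0$. On $E'$ we have

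$$\hat r_{\mu_j}-\rho_j=(\hat r_\mu-\rho)+\varepsilon_j\prod_{\omega'\in\Gamma_j'}\|\omega-\omega'\|^2. \tag{12}$$

The first term on the right is nonnegative and vanishes on $\Gamma$. Thus (12) is nonnegative, vanishes exactly on $\Gamma_j'$, and has a positive definite Hessian there.

It follows that $K_j$ contains $\operatorname{supp}\mu_j$. We also have $i_{\mu_j}\le I(\mu_j)$ on $K_j$. This holds on $K_0$ by (3), strictly on $L$ by convergence, and on the rest of $K_j$ by (10) and (12). Hence $\mu_j=\mu_{K_j}$, and the gauge of $K_j$ is nondegenerate.

By Lemma 1, the function $\omega\mapsto i_{\mu_K}(\omega/p(\omega))$ depends continuously on $p$ in $C^2$. Nondegeneracy is therefore an open condition for $s\ge2$. The last assertion follows from Lemma 2. ∎

### C. Proof of Theorems 1 and 2

We treat the two theorems together. In the *star-shaped case*, put $w_\mu(x)=\max(x\cdot\nabla i_\mu(x),0)$. In the *convex case*, put

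$$w_\mu(x)=\max(x\cdot\nabla i_\mu(x),0)\cdot\max\big\{\tau^{\mathsf T}\nabla^2i_\mu(x)\tau:\ \tau\perp\nabla i_\mu(x),\ \|\tau\|\le1\big\}. \tag{13}$$

The second factor in (13) lies in $[0,1]$ and is continuous where $\nabla i_\mu\ne0$. Thus $w_\mu(x)$ is jointly continuous in $(\mu,x)$ in both cases.

**Lemma 6.** *Let $0\le s<2$. For a typical $p\in\mathcal P^s$ in the star-shaped case, and a typical $p\in\mathcal P^s_{\rm c}$ in the convex case, the measure $w_{\mu_K}\mu_K$ has no mass points.*

*Proof.* Fix $\varepsilon>0$. Call $x$ *heavy* for $\mu$ if $w_\mu(x)\mu(\{x\})\ge\varepsilon$. By weak convergence,

$$\text{if }\mu_j\to\mu,\ y_j\to y,\text{ and }y_j\text{ is heavy for }\mu_j,\text{ then }y\text{ is heavy for }\mu. \tag{14}$$

The gauges for which $\mu_K$ has no heavy point therefore form an open set. It suffices to prove that this set is dense.

We start from a $C^\infty$ gauge $p$. In the convex case we take $p$ regular and nondegenerate, as Proposition 1 permits. Put $\rho=1/p$ on $\mathbb S$ and $\mu=\mu_K$. There are finitely many heavy points. They lie on $\partial K$ because $\nabla i_\mu\ne0$ at each of them. The construction below is carried out at all of them simultaneously, in disjoint cones.

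*Step 1: local coordinates.* Let $x_0$ be heavy. The space $T=\nabla i_\mu(x_0)^\perp$ is tangent to $\partial K$ at $x_0$. Parametrize the nearby directions by $\omega(u)=(x_0+u)/\|x_0+u\|$ for $u\in T$. Since $\partial_ri_\mu(x_0)>0$, there are $\eta,\delta_0\in(0,1)$ for which

$$\{r\omega(u):\ \|u\|\le\delta_0,\ |r/\rho(\omega(u))-1|\le\eta\}$$

is a window for $\mu$. For $\pi$ close to $\mu$, put

$$P(u)=p(x_0+u),\qquad \hat P_\pi(u)=\frac{\|x_0+u\|}{\hat r_\pi(\omega(u))}.$$

Both $P$ and $\hat P_\mu$ have value $1$ and zero gradient at $u=0$. Differentiating $i_\mu\big((x_0+u)/\hat P_\mu(u)\big)=I(\mu)$ twice gives

$$\nabla^2\hat P_\mu(0)=\frac{\nabla^2i_\mu(x_0)|_T}{x_0\cdot\nabla i_\mu(x_0)}. \tag{15}$$

In the star-shaped case, put $T'=T$ and $q=0$. In the convex case, (13) and (15) show that $\nabla^2\hat P_\mu(0)$ is positive on some line $T'\subseteq T$. Put $q(u)=\Lambda\operatorname{dist}(u,T')^2$, with $\Lambda$ so large that $\nabla^2(\hat P_\mu+q)(0)\succ0$. In the convex case we also shrink $\delta_0$ so that $x_0$ is the only contact point in the window.

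*Step 2: spreading the mass.* Let $0<\delta<\delta_0$. Define the open neighborhood

$$O=\{r\omega(u):\ \|u\|<\delta^2,\ r>(1-\eta)\rho(\omega(u))\}$$

of $x_0$, and the set of directions $\{\omega(u):u\in T',\ \|u\|\le\delta^2\}$. Let $K_0$ be $K$ with all the sets $O$ removed, and let $E$ be the union of these sets of directions.

By (10), a support point of $\mu$ in $O$ lies on $\partial K$, and in the convex case it equals $x_0$. Thus $\mu$ is optimal for $K_0\cup G(\rho|_E)$. Since $\dim T'\ge1$, there is a probability measure $\nu$ with support $E$ and no mass points. Lemma 5 gives inputs $\mu_j\to\mu$ with no mass points in the sets $O$. By (14), $\mu_j$ has no heavy point at all when $j$ is large.

*Step 3: a new gauge.* Let $\chi_0:\mathbb R\to[0,1]$ be smooth, equal to $0$ on $(-\infty,1]$, and equal to $1$ on $[2,\infty)$. Put $\chi(u)=\chi_0(\log\|u\|/\log\delta)$. Then $\chi=1$ for $\|u\|\le\delta^2$, $\chi=0$ for $\|u\|\ge\delta$, and

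$$\|u\|\,\|\nabla\chi\|+\|u\|^2\|\nabla^2\chi\|=O(1/|\log\delta|). \tag{16}$$

On each cone $\{r\omega(u):r>0,\ \|u\|\le\delta\}$, define $p_j$ by homogeneity from

$$p_j(x_0+u)=P_j(u),\qquad P_j=(1-\chi)P+\chi\,(\hat P_{\mu_j}+q).$$

Put $p_j=p$ elsewhere.

For fixed $\delta$, we have $P_j\to P+\chi D$ in $C^\infty$, where $D=\hat P_\mu+q-P$. Since $D(0)=0$ and $\nabla D(0)=0$, (16) gives

$$\chi D=O(\delta^2),\qquad \nabla(\chi D)=O(\delta),\qquad \nabla^2(\chi D)=\chi\nabla^2D+O(1/|\log\delta|).$$

By interpolation, $\|\chi D\|_{C^s}=O(\delta^{2-s})$. This is where $s<2$ is used. Taking first $\delta$ small and then $j$ large makes $p_j$ a smooth gauge that is as close to $p$ in $C^s$ as we wish.

In the convex case,

$$\nabla^2(P+\chi D)=(1-\chi)\nabla^2P+\chi\nabla^2(\hat P_\mu+q)+O(1/|\log\delta|).$$

This is positive definite on $\|u\|\le\delta$ for small $\delta$, and then so is $\nabla^2P_j$ for large $j$. By homogeneity, $\nabla^2p_j\succeq0$ away from the origin. Hence $p_j$ is convex.

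*Step 4: the KKT conditions.* It remains to verify (3) for $\mu_j$ and $K_j=\{p_j\le1\}$. We may assume $(1-\eta)K\subseteq K_j$. Outside the cones, and on $(1-\eta)K$, the sets $K_j$ and $K_0$ coincide. So only the parts of the windows over $\|u\|\le\delta$ need attention.

For $\delta^2\le\|u\|\le\delta$, the boundary point of $K$ in direction $\omega(u)$ belongs to $K_0$. Hence $P\ge\hat P_{\mu_j}$ there. Since $q\ge0$, we get $P_j\ge\hat P_{\mu_j}$ for all $\|u\|\le\delta$. By (10), $K_j\subseteq\hat K_{\mu_j}$.

Now take a support point of $\mu_j$ in this part of a window. By (10), it has the form $(x_0+u)/\hat P_{\mu_j}(u)$. We show that $P_j(u)=\hat P_{\mu_j}(u)$, so that the point lies in $K_j$.

If $\omega(u)\in E$, then $\chi(u)=1$ and $q(u)=0$, and the claim holds. Otherwise the point is in $K_0$, which forces $\|u\|\ge\delta^2$ and $P(u)=\hat P_{\mu_j}(u)$. In the star-shaped case the claim follows because $q=0$. In the convex case this cannot happen for large $j$, because $P>\hat P_\mu$ on the compact set $\delta^2\le\|u\|\le\delta$.

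Thus $\mu_j=\mu_{K_j}$, and this input has no heavy point. ∎

*Proof of Theorem 1.* By (6), $\int w_{\mu_K}d\mu_K\ge\operatorname{mmse}(\mu_K)>0$. For typical $p$, the measure $w_{\mu_K}\mu_K$ is therefore nonzero and has no mass points. Hence $\mu_K$ is not discrete. ∎

For Theorem 2, call a support point of $\mu_K$ *flexible* if the weight (13) is positive there. By Lemma 2, this means that the point lies on $\partial K$ and that $\nabla^2i_{\mu_K}$ is positive in some direction orthogonal to $\nabla i_{\mu_K}$.

**Lemma 7.** *If $K$ is regular, then $\mu_{tK}$ has a flexible point for all sufficiently large $t$.*

*Proof.* See the Appendix. ∎

*Proof of Theorem 2.* Let $\mathcal U$ be the set of gauges in $\mathcal P^s_{\rm c}$ for which $\mu_K$ has a flexible point. This is the set where $\int w_{\mu_K}d\mu_K>0$, so it is open. Property 1 follows from Lemma 6.

Write $i=i_{\mu_K}$ and $R=R(K)$. Recall from (5) that $\nabla^2i\preceq\mathsf I$. At a support point that is not flexible, $\nabla^2i$ is nonpositive on a hyperplane, so

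$$\Delta i\le1. \tag{17}$$

If no support point is flexible, then integrating (17) against $\mu_K$ gives $\operatorname{mmse}(\mu_K)\ge n-1$.

On the other hand, translate so that $\|X\|\le R$. The estimator $R^2Y/(n+R^2)$ has mean square error at most $nR^2/(n+R^2)$. It is not optimal, because $m$ is bounded. Thus $\operatorname{mmse}(\mu_K)<nR^2/(n+R^2)$, and the right side is at most $n-1$ when $R^2\le n(n-1)$. So $\mathcal U$ contains all such gauges.

For a centered ball, $i$ is radial by uniqueness. Its second derivative in a unit tangent direction at the boundary is $\partial_ri/R$, which is positive by Lemma 2. Together with Lemma 7, this shows that $\mathcal U$ contains all the listed gauges.

If $R^2\le n-1$, then $\Delta i>1$ by Lemma 2, and every support point is flexible by (17). For typical $p$, Lemma 6 then shows that $\mu_K$ has no mass points. Its support is thus a compact subset of $\partial K$ without isolated points.

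For an integer $k\ge1$, consider the gauges whose boundary contact set can be covered by finitely many open balls with radii $r_l$ satisfying $\sum_l r_l^{1/k}<1/k$. This set of gauges is open by Lemma 1 and dense by Proposition 1. For typical $p$, the boundary contact set therefore has Hausdorff dimension zero and is totally disconnected. This proves property 2.

Finally, $p\mapsto p/t$ is a homeomorphism of $\mathcal P^s_{\rm c}$. So for typical $p$, property 1 holds for $p/t$ for all rational $t>0$. For each $k$, the set of $p$ such that $p/t\in\mathcal U$ for some rational $t>k$ is open. It is dense by Lemma 7. Intersecting over $k$ gives property 3. ∎

### D. Proof of Theorem 3

Let $\mu^\star$ be optimal for the centered ball of radius $R$. It is rotation invariant by uniqueness. By Lemma 2, the shell $Q=\{R-\eta\le\|x\|\le R+\eta\}$ is a window for $\mu^\star$ when $\eta$ is small, and $\hat r_{\mu^\star}\equiv R$. Let $K_0$ be the centered ball of radius $R-\eta$. Then $\mu^\star$ is also optimal for $K_0\cup R\,\mathbb S$.

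Choose an open neighborhood $\mathcal N$ of $\mu^\star$ such that, for every $\pi\in\mathcal N$, the shell $Q$ is a window, $\|\hat r_\pi-R\|_{C^k}<\varepsilon$, and $G(\hat r_\pi)$ has positive curvature. Let $E=\operatorname{supp}\nu$. By Lemma 1, there is a $\delta>0$ such that the optimal input of $K_0\cup RE$ lies in $\mathcal N$ whenever $E$ is within Hausdorff distance $\delta$ of $\mathbb S$.

Apply Lemma 5 with $\rho\equiv R$, and take $j$ so large that $\mu_j\in\mathcal N$. Let $r=\hat r_{\mu_j}$, which is defined on all of $\mathbb S$, and let $K$ be the body bounded by $G(r)$. Then $K$ contains $\operatorname{supp}\mu_j$. Moreover, $i_{\mu_j}\le I(\mu_j)$ holds on $K_0$ by (3) and on $K\setminus K_0$ by (10). Hence $\mu_K=\mu_j$.

Part 2 is (11), with $\xi(\omega)=e^{j(R-r(\omega))}/\partial_ri_{\mu_j}(r(\omega)\omega)$. The last assertion follows from Lemma 2. ∎

### E. Proof of Theorem 4

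Write $C=\beta(a)$ with $a<1$. Since $\beta$ is strictly increasing, every compact set of capacity at most $C$ has diameter at most $2a$. Every distribution on a set of diameter at most $2a$ has covariance matrix at most $a^2\mathsf I$.

*Part 1.* For $\mu\in\mathcal M_C$, (5) gives $\nabla^2i_\mu\succeq(1-a^2)\mathsf I$. The set $\hat K_\mu$ has more than one point, so $C>\min i_\mu$. Thus $\partial\hat K_\mu=\{i_\mu=C\}$ is a regular level set of a strongly convex analytic function, and it contains $\operatorname{supp}\mu$. All the claims follow, with $\xi$ proportional to $1/\|\nabla i_\mu\circ N_\mu^{-1}\|$.

*Part 2.* Let $\sigma$ be a zero-mean probability measure on $\mathbb S$. For compact $K$, define

$$W(K)=\int h_K\,d\sigma,\qquad h_K(u)=\max_{x\in K}u\cdot x.$$

We maximize $W(K)$ subject to $\mathsf C(K)\le C$. Both functionals are continuous and translation invariant, and the admissible sets have bounded diameter. So a maximizer $K$ exists. We have $\mathsf C(K)=C$, since otherwise a small closed neighborhood of $K$ would be admissible and have larger $W$.

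Put $\mu=\mu_K\in\mathcal M_C$. By (3), replacing $K$ with $\hat K_\mu$ changes neither the optimal input nor the capacity, and it does not decrease $W$. So we may assume $K=\hat K_\mu$.

Let $\psi$ be continuous on $\mathbb S$, with $\int\psi\,d\sigma_\mu<0$. Choose a continuous field $v$ on $K$ that equals $\psi(N_\mu)N_\mu$ on $\partial K$. By Lemma 4, the set $K_\varepsilon$ is admissible for small $\varepsilon>0$. Following the point $N_\mu^{-1}(u)$ gives

$$h_{K_\varepsilon}(u)\ge h_K(u)+\varepsilon\psi(u).$$

By maximality, $\int\psi\,d\sigma\le0$.

Apply this to $\psi=\pm(\psi_0-\int\psi_0\,d\sigma_\mu)-\delta$ for an arbitrary continuous $\psi_0$, and let $\delta\downarrow0$. We obtain $\int\psi_0\,d\sigma=\int\psi_0\,d\sigma_\mu$. Hence $\sigma=\sigma_\mu$.

*Part 3.* Now $a^2<1/2$. Let $\mu_0,\mu_1\in\mathcal M_C$ satisfy $\sigma_{\mu_0}=\sigma_{\mu_1}=\sigma$. Put $K_0=\hat K_{\mu_0}$ and $K_1=\hat K_{\mu_1}$, labeled so that $W(K_1)\ge W(K_0)$. For $0\le t\le1$, the Minkowski combination $K_t=(1-t)K_0+tK_1$ has diameter at most $2a$.

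Take any random pair $(X_0,X_1)\in K_0\times K_1$, and apply Lemma 3 with $X=X_0$ and $V=X_1-X_0$. We have $\Sigma_{XX}\preceq a^2\mathsf I$. The Cauchy–Schwarz inequality gives $\Sigma_{VX}\Sigma_{VX}^{\mathsf T}\preceq a^2\Sigma_{VV}$ and $\operatorname{tr}(\Sigma_{VX}^2)\le\operatorname{tr}(\Sigma_{VX}\Sigma_{VX}^{\mathsf T})$. So (9) yields

$$J''(t)\ge(1-2a^2)\,\mathbb E\operatorname{tr}\Sigma_{VV}. \tag{18}$$

Thus $J$ is convex. It is strictly convex unless $V$ is almost surely constant, since every posterior has the same null sets as the prior. The function $c(t)=\mathsf C(K_t)$ is the maximum of $J(t)$ over all pairs, so it is convex as well.

Choose first $X_0\sim\mu_0$ and $X_1=N_{\mu_1}^{-1}(N_{\mu_0}(X_0))$. Then $J\le c$ with equality at $t=0$, and (7) gives

$$c'(0+)\ge J'(0)=\big(W(K_1)-W(K_0)\big)\int\|\nabla i_{\mu_0}\|\,d\mu_0\ge0.$$

Since $c$ is convex and $c(0)=c(1)=C$, it follows that $c\equiv C$.

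Choose next a pair for which $(X_0+X_1)/2$ is optimal for $K_{1/2}$. Then $J$ is convex, $J\le C$, and $J(1/2)=C$. Hence $J\equiv C$. By uniqueness of optimal inputs, $X_0\sim\mu_0$ and $X_1\sim\mu_1$. By (18), $X_1-X_0$ is constant. Thus $\mu_1$ is a translate of $\mu_0$. ∎

## IV. Discussion and Conclusion

In dimension two or more, a peak constraint without continuous symmetry need not have a discrete optimal input. Among convex constraints with $R(K)\le\sqrt{n-1}$, the typical optimal input is finite in $C^s$ for $s\ge2$, and it is spread over a Cantor set for $s<2$. Below $0.29$ bit, the optimal inputs of a given capacity are parametrized, up to translation, by the zero-mean measures on the sphere. The reason for the contrast with the scalar channel is that the boundary of $K$ can follow a level set of the KKT function along a curve, whereas the boundary of an interval consists of two points.

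Two questions remain open. First, we do not know whether every convex body has a flexible point. A positive answer would give $\mathcal U=\mathcal P^s_{\rm c}$ and remove the SNR restrictions from property 1 of Theorem 2.

Second, our theorems do not decide finiteness within a finite-dimensional family such as the ellipsoids. Theorem 3 shows that a proof for ellipsoids must use more than convexity, analyticity, and lack of symmetry. We have not used the finiteness statement [3, Thm. 3], and we note that its proof needs a further argument. The function obtained in [3, Lemma 5] by placing a complex argument inside the logarithm has real part at most $c(1+\|z\|)$. If it were entire it would be affine, but its Hessian on $\mathbb R^2$ is $\mathbb E[\Phi(x+Z)]\ne0$. For planar ellipses with capacity below $\beta(1)$, Remark 4 reduces finiteness to showing that no non-circular ellipse has the form $\hat K_\mu$.

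## Appendix: Proof of Lemma 7

Let $X\sim\mu_{tK}$, $Y=X+Z$, and $g=-\log f_{\mu_{tK}}$. We have

$$\nabla g(Y)=\mathbb E[Z|Y],\qquad \nabla^2g=\mathsf I-\Phi,\qquad X-m(Y)=\mathbb E[Z|Y]-Z.$$

The third derivatives of $g$ are, up to sign, the third conditional central moments of $Z$. Hence every moment of $X-m(Y)$, and of the first three derivatives of $g$ at $Y$, is bounded by a constant that does not depend on the input.

*Step 1: $\Phi(Y)\to\mathsf I$ in $L^2$ as $t\to\infty$.* We first note that

$$\mathsf C(tK)=\log\operatorname{vol}(tK)-\mathsf h(Z)+o(1). \tag{19}$$

The uniform input gives the lower bound. For the upper bound, comparison with the density proportional to $e^{-\varepsilon\operatorname{dist}(y,tK)}$ gives

$$\mathsf h(Y)\le\log\int e^{-\varepsilon\operatorname{dist}(y,tK)}dy+\varepsilon\,\mathbb E\|Z\|.$$

For each fixed $\varepsilon>0$, the integral is $(1+o(1))\operatorname{vol}(tK)$. This proves (19).

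For $1/2\le\theta\le1$, let $J(\theta)$ be the mutual information of the input $\theta X$. By (6) and (7), $\theta J'(\theta)$ is the minimum mean square error of this input, which is at most $n$. By (9) and the moment bounds, $|J''|$ is bounded uniformly in $t$. So $n/\theta-J'(\theta)$ is nonnegative and uniformly Lipschitz. Its integral over $[1/2,1]$ is at most

$$n\log2-\mathsf C(tK)+\mathsf C(tK/2),$$

which tends to zero by (19). Its value at $\theta=1$ therefore tends to zero, so $\operatorname{mmse}(\mu_{tK})\to n$.

Integration by parts gives $\mathbb E[\partial_bU(Y)]=\mathbb E[U(Y)\,\partial_bg(Y)]$ whenever $U$ and $\nabla U$ grow at most polynomially. Writing subscripts for partial derivatives, we obtain

$$\mathbb E\|\nabla g\|^2=\mathbb E[\Delta g]=n-\operatorname{mmse}(\mu_{tK})\to0,$$

$$\mathbb E[g_{ab}^2]=\mathbb E\big[g_a\,(g_bg_{ab}-g_{abb})\big]\le c\,\big(\mathbb E\|\nabla g\|^2\big)^{1/2}\to0.$$

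This proves the claim.

*Step 2: a tangential displacement.* Choose a smooth function $\varphi$ on a neighborhood of $K$ with $\nabla^2\varphi\succeq\lambda\mathsf I$ for some $\lambda>0$, and with $\varphi=p^2$ near $\partial K$. A smoothed maximum of $p^2$ and $1/2+\varepsilon\|x\|^2$ has these properties for small $\varepsilon$. Fix an antisymmetric matrix $\Omega\ne0$, and put

$$V=t\,\Omega\nabla\varphi(X/t),\qquad A=\Omega\,\nabla^2\varphi(m(Y)/t).$$

On the boundary of $tK$, the vector $V$ is tangent, so it is orthogonal to $\nabla i_{\mu_{tK}}(X)$.

Apply Lemma 3 to $(X,V)$, and let $J$ now denote the resulting function of the displacement parameter. If $\mu_{tK}$ has no flexible point, then Lemma 2 gives $V^{\mathsf T}\nabla^2i_{\mu_{tK}}(X)V\le0$ almost surely. By (8), this implies $J''(0)\le0$.

On the other hand, Taylor's theorem gives

$$V=t\,\Omega\nabla\varphi(m(Y)/t)+A\,(X-m(Y))+O\big(\|X-m(Y)\|^2/t\big).$$

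By Step 1 and the moment bounds, $\Sigma_{VV}$ is bounded in $L^2$, while $\Sigma_{XX}-\mathsf I\to0$ and $\Sigma_{VX}-A\to0$ in $L^2$. So (9) gives $J''(0)=-\mathbb E\operatorname{tr}(A^2)+o(1)$. With $M=\nabla^2\varphi(m(Y)/t)$, antisymmetry of $\Omega$ gives

$$-\operatorname{tr}(A^2)=\|M^{1/2}\Omega M^{1/2}\|_{\rm F}^2\ge\lambda^2\|\Omega\|_{\rm F}^2>0.$$

Hence $J''(0)>0$ for all large $t$, and $\mu_{tK}$ has a flexible point. ∎
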